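\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\ep{\varepsilon}
\def\a{\alpha}
\def\s{\sigma}
\def\g{\gamma}
\def\p{\varphi}
\def\EE{\mathbb{E}}
\def\Lip{\operatorname{Lip}}
\def\dv{\operatorname{div}}
\def\qed{\hfill$\Box$\medskip}

\title{\textbf{The viability property of jump diffusion processes on Lipschitz and topological submanifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study viability for jump diffusions with Lipschitz coefficients on a closed submanifold $K$ of $R^m$ which is not assumed to be smooth. If $K$ is locally a Lipschitz graph, viability is equivalent to a weak form of Zhu's conditions. If $K$ is only a topological manifold, and the equation is strong Feller on $K$ or its diffusion matrix has rank at least $\dim K$ on $K$, viability holds if and only if $K$ is of class $C^1$ and the same conditions hold. Every closed $C^1$ submanifold occurs in the strong Feller case. Under a polynomial rate in the strong Feller property, an arbitrary closed viable set is a $C^1$ submanifold near each point of a dense open subset.

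\medskip
\noindent\textit{Keywords: Viability property; Topological submanifold; Strong Feller property; Stochastic flow.}
\end{abstract}

\section*{\large\bf 1. Introduction}

Stochastic viability was studied through stochastic tangent cones by Aubin and Da Prato [4]. Buckdahn, Peng, Quincampoix and Rainer [9] characterized it by a viscosity inequality for the squared distance function, and Peng and Zhu [18] added jumps. From this Zhu [21, Theorem 2.2] deduced an explicit criterion for a smooth closed submanifold $K\subset R^m$ and a finite jump measure: the volatilities and the compensated Stratonovich drift are tangent to $K$, and the jumps map $K$ into $K$. The criterion involves derivatives of the volatilities, and its proof uses the smoothness of the squared distance near $K$.

Filipovi\'c, Tappe and Teichmann [12] treated $C^3$ submanifolds with boundary of a Hilbert space, with $C^1$ volatilities and jumps of infinite variation. Without jumps, Nakayama [17] treated $C^1$ submanifolds with differentiable volatilities, and Bhaskaran and Tappe [5] treated $C^2$ submanifolds with continuous volatilities. For arbitrary closed sets there are first order criteria in terms of normal cones. They are due to Da Prato and Frankowska [10] for $C^{1,1}$ volatilities, and to Abi Jaber, Bouchard and Illand [2] and, with jumps, Abi Jaber [1] for a $C^{1,1}$ covariance; see [3] for infinite dimension. These criteria do not address how regular a viable set has to be.

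In this paper we work in $R^m$ under the Lipschitz assumptions (A1), (A2) of [21], and we allow an infinite jump measure. We prove the following.
\begin{itemize}
\item Zhu's criterion, in a weak form, holds on every closed submanifold which is locally a Lipschitz graph. No further smoothness of the coefficients and no nondegeneracy is needed (Theorem 2.6).
\item If the equation is nondegenerate on $K$ in the sense of Definition 2.1, or strong Feller on $K$, then $K$ need only be a topological manifold. Viability then holds if and only if \emph{$K$ is of class $C^1$} and the criterion holds (Theorem 2.6, Corollary 3.1). Thus smoothness becomes part of the conclusion.
\item The class $C^1$ is exact: a closed topological submanifold carries a viable strong Feller equation of this type if and only if it is $C^1$ (Theorem 3.2).
\item Under a polynomial rate in the strong Feller property, any closed viable set is a $C^1$ submanifold on a dense open subset (Theorem 3.3).
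\end{itemize}

The geometric idea comes from Repov\v s, Skopenkov and \v S\v cepin [19], who proved that $C^1$-homogeneous locally compact sets are $C^1$ submanifolds, and from the tangent cone criterion of Bigolin and Greco [6]. Our flows need not be $C^1$, and no transitive action is given. We obtain an approximate homogeneity from the overlap of transition probabilities. For Lipschitz graphs we use a commutator estimate in the style of DiPerna and Lions [11]; compare Ishii [14] for local operators with $C^{1,1}$ covariance.

\medskip
Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with compensator $dt\,n(de)$, where $n$ is a $\s$-finite measure on a standard Borel space $E$, and let $\tilde N$ be the compensated measure. For $s\in[t,T]$ consider
\[
X^{t,x}_s=x+\int_t^s b(r,X_r^{t,x})dr+\int_t^s\s(r,X_r^{t,x})dW_r
+\int_t^s\!\!\int_E\g(r,X_{r-}^{t,x},e)\tilde N(dr\,de).\tag{1.1}
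\]
The columns of $\s$ are $\s_1,\dots,\s_d$. Throughout the paper we assume the following, for some $\mu>0$ and some $\rho\ge0$ with $\int_E\rho^2dn<\infty$.

\smallskip
(A1) $b,\s,\g$ are Borel, and continuous in $(t,x)$.

(A2) For all $t,x,y,e$,
\begin{gather*}
|b(t,x)-b(t,y)|+|\s(t,x)-\s(t,y)|\le\mu|x-y|,\\
|b(t,x)|+|\s(t,x)|\le\mu(1+|x|),\\
|\g(t,x,e)-\g(t,y,e)|\le\rho(e)|x-y|,\qquad|\g(t,x,e)|\le\rho(e)(1+|x|).
\end{gather*}
Then (1.1) has a unique strong solution, and it is a strong Markov process. We write $d_K$ for the distance to $K$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for probability measures. The constant $C$ may change from line to line.

\medskip
{\bf Definition 1.1.} Equation (1.1) has the stochastic viability property (SVP) in a closed set $K$ if, for all $(t,x)\in[0,T]\times K$, almost surely $X^{t,x}_s\in K$ for all $s\in[t,T]$.

\medskip
To \emph{truncate} (1.1) at level $\delta>0$ means to replace $E$ by $\{\rho\le\delta\}$ and $b$ by $b-\int_{\{\rho>\delta\}}\g\,dn$. This preserves (A1) and (A2). The two solutions agree before the first atom of $N$ with mark in $\{\rho>\delta\}$, and $n(\rho>\delta)<\infty$.

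\medskip
{\bf Lemma 1.2.} {\it The SVP holds in a closed set $K$ if and only if, for all $t<T$ and $x\in K$,
\[
x+\g(t,x,e)\in K\quad\mbox{for $n$-a.e. }e,\tag{1.2}
\]
and $X^{t,x}$ a.s.\ stays in $K$ for a positive time. In particular the SVP passes to truncated equations.}

\smallskip
{\bf Proof:} Under the SVP, the compensation formula gives
\[
\EE\int_t^{t+h}\!\!\int_Ed_K(X_{r-}+\g(r,X_{r-},e))\,n(de)dr=0.
\]
Dividing by $h$ and using Fatou's lemma, we get (1.2).

Conversely, by separability and (A1), one null set serves in (1.2) for all $(t,x)\in[0,T]\times K$. We discard it whenever (1.2) holds. Let $\tau=T\wedge\inf\{s\ge t:X_s\notin K\}$. Then $X_{\tau-}\in K$, so $X_\tau\in K$. The strong Markov property now excludes $\tau<T$.\qed

The next lemma collects facts on flows of the kind found in [16] and [8].

\medskip
{\bf Lemma 1.3.} {\it Let $\rho\le1/2$ and $0\le t<t+h\le T$. The map $x\mapsto X^{t,x}_{t+h}$ has a continuous version $\Phi=\mathrm{id}+\xi$. For $p\ge2$ the following hold, with constants independent of $t$ and $h$.

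{\rm(i)} $\EE|\xi(x)|^p\le Ch(1+|x|)^p$ and $\EE|\xi(x)-\xi(y)|^p\le Ch|x-y|^p$. If also $p>m$, then
\[
\EE\sup_{|y-x|\le r}|\xi(y)-\xi(x)|^p\le Chr^p.
\]

{\rm(ii)} Almost surely $\Phi$ is injective, belongs to $W^{1,p}_{loc}$, and has null preimages of Lebesgue null sets. For a.e.\ $x$, $\EE|D\xi(x)|^p\le Ch$.}

\smallskip
{\bf Proof:} Since $\int\rho^pdn<\infty$, the first two bounds follow from the moment inequalities for stochastic integrals [16] and Gronwall's lemma. Kolmogorov's criterion and scaling give the third bound and a locally $1/2$-H\"older version.

A jump changes $\Delta=X^{t,x}-X^{t,y}$ by at most $\rho|\Delta_-|\le|\Delta_-|/2$. By It\^o's and Taylor's formulas, the drift of $|\Delta|^{-q}$ is therefore at most $C_q|\Delta|^{-q}$. Stopping near $0$ and using Gronwall's lemma, we get
\[
\EE|\Phi(x)-\Phi(y)|^{-q}\le C_q|x-y|^{-q},\qquad q>0.\tag{1.3}
\]
In a compact set of pairs $x\ne y$ take a $2^{-j}$-net with $O(4^{mj})$ points. If $\Phi(x)=\Phi(y)$ for a pair in this set, then for all large $j$ the images of some pair of the net are within $2^{-j/3}$ of each other. By (1.3) the latter event has probability $O(4^{mj}2^{-qj/3})$. Taking $q>6m$ proves injectivity.

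By (i) and Fatou's lemma, the difference quotients of $\Phi$ are a.s.\ bounded in $L^p$ on each ball, along a subsequence. So $\Phi\in W^{1,p}_{loc}$ for all $p$, and $\Phi$ is differentiable a.e. Fatou's lemma also gives, for a.e.\ $x$, the bound on $D\xi(x)$ and
\[
\EE\int_{|v|=1}|D\Phi(x)v|^{-m}dv<\infty.
\]
The integral is infinite for a singular matrix, so $\det D\Phi\ne0$ a.e. The area formula gives the assertion on null sets.\qed

Under the SVP, separability of $K$ gives $\Phi(K)\subset K$ a.s. Section 2 contains the main theorem. Section 3 treats strong Feller processes and gives examples.

\section*{\large\bf 2. Viability in closed topological submanifolds of $R^m$}

A \emph{closed topological submanifold} of dimension $k\ge1$ is a closed set $K\subset R^m$ which is locally homeomorphic to $R^k$. Nothing else is required of the embedding.

After a rotation write $a=(a',a'')\in R^k\times R^{m-k}$. A \emph{Lipschitz chart} of a closed set $K$ is a representation
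\[
K\cap O=F(U),\qquad F(u)=(u,f(u)),
\]
where $O\subset R^m$ is open, $U\subset R^k$ is an open ball, and $f$ is Lipschitz on $R^k$. We call $K$ a \emph{Lipschitz submanifold} if such charts cover it. In a chart, the coefficients are evaluated at $(t,F(u))$. For a.e.\ $u$ we may put
\[
\nu(u)a=a''-Df(u)a',\qquad\nabla_{\s_\a}\s_\a=D_u[\s_\a(t,F(u))]\,\s_\a'.
\]
The rows of $\nu$ span the normal space. When $\s_\a$ is tangent, $\nabla_{\s_\a}\s_\a$ is the derivative of $\s_\a|_K$ along $\s_\a$. Our criterion is that, for every $t\in[0,T)$,
\begin{gather*}
x+\g(t,x,e)\in K\quad\mbox{for $n$-a.e. $e$, for each }x\in K,\tag{2.1a}\\
\nu\s_\a=0\quad\mbox{a.e. in }U,\quad\a=1,\dots,d,\tag{2.1b}\\
\int_U\p\,\nu\Big(2b-\sum_\a\nabla_{\s_\a}\s_\a\Big)du=2\int_E\Big(\int_U\p\,\nu\g\,du\Big)n(de)\tag{2.1c}
\end{gather*}
for all $\p\in C_c^\infty(U)$. We shall see that (2.1a) makes the outer integral on the right absolutely convergent.

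For a fixed $t<T$, let $P_h(x)$ be the law of $X^{t,x}_{t+h}$, and let $G_h(x)=h^{-1}\int_0^hP_s(x)ds$. Let $\mathcal R_\ep(x)$ be the set of points $g(x)$, where $g$ is a finite composition, of total duration at most $\ep$, of flows of the autonomous fields $\pm\s_\a(r,\cdot)$, $r\in[0,T]$.

\medskip
{\bf Definition 2.1.} A point $x_0\in K$ is \emph{nondegenerate} if at least one of the following holds.

(N1) For some $t<T$,
\[
\liminf_{h\downarrow0}\ \limsup_{K\ni x,y\to x_0}\|G_h(x)-G_h(y)\|<1.
\]

(N2) For every $\ep>0$, the set $\mathcal R_\ep(x_0)$ has topological dimension at least $k$.

\medskip
Condition (N2) holds if $\s(r,x_0)$ has rank at least $k$ for some $r$. Indeed, composing the flows of $k$ independent columns then gives a bi-Lipschitz embedding of a small $k$-cube. Condition (N1) also takes the drift and the jumps into account.

\medskip
{\bf Lemma 2.2.} {\it Let the SVP hold in a closed set $K$, and let $x\in K$. If $\langle v,y-x\rangle\le o(|y-x|)$ as $K\ni y\to x$, then $\langle v,\s_\a(t,x)\rangle=0$ for all $t\in[0,T]$ and all $\a$.}

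\smallskip
{\bf Proof:} By continuity we may take $t<T$. The variables $Z_h=h^{-1/2}\langle v,X^{t,x}_{t+h}-x\rangle$ are bounded in $L^2$. Their means tend to $0$, and $Z_h^+\to0$ in probability. Hence $Z_h\to0$ in $L^1$, and $\EE[Z_hh^{-1/2}(W^\a_{t+h}-W^\a_t)]\to0$ by uniform integrability. By the It\^o isometry this expectation tends to $\langle v,\s_\a(t,x)\rangle$.\qed

{\bf Lemma 2.3.} {\it Let $K$ be closed, assume {\rm(2.1a)}, and fix a Lipschitz chart. The SVP implies {\rm(2.1b)} and {\rm(2.1c)}. Conversely, these two conditions imply that $X^{t,x}$ a.s.\ stays in $K$ for a positive time, for all $t<T$ and $x\in F(U)$.}

\smallskip
{\bf Proof:} Fix $u_0\in U$ and write $B_r=B(u_0,r)$, where $\overline B_{3r}\subset U$. Take $\chi\in C_c^\infty(B_{3r})$ equal to $1$ on $B_{2r}$. Define coefficients on $R^k$ by
\[
\bar b=\chi b',\qquad\bar\s_\a=\chi\s_\a',\qquad\bar\g=\chi\g'.
\]
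Truncation changes none of the assertions. So we may assume that $|\bar\g|$ and $\Lip\bar\g$ are at most $C\rho\le1/2$, and that $F(u)+\g\in O$ for $u\in B_{3r}$. By (2.1a),
\[
f(u+\bar\g(t,u,e))-f(u)=\g''(t,F(u),e),\qquad u\in B_{2r}.\tag{2.2}
\]
Let $Y^{t,u}$ solve the equation with coefficients $\bar b,\bar\s,\bar\g$, and let $L_t$ be its generator.

We need one elementary estimate. Let $g$ be Lipschitz. Let $\psi,\theta$ be Lipschitz vector fields on $R^k$, with $\psi$ supported in a ball $B$ of radius $\ell$ and $\Lip\theta\le1/2$. Then
\[
\Big|\int[Dg(y+\theta(y))-Dg(y)]\psi(y)dy\Big|
\le C\ell^k\Big(\sup_B|\theta|+\ell\Lip\theta\Big)\Lip g\,\Lip\psi.\tag{2.3}
\]
Indeed, $H=\mathrm{id}+\theta$ is bi-Lipschitz, so the integral equals $\int Dg(H)[\psi-\psi(H)\det DH]$. The bracket vanishes outside $B\cup H^{-1}(B)$. This set has measure at most $C\ell^k$, and on it $|\theta|\le2\sup_B|\theta|$. Since $|\psi|\le\ell\Lip\psi$ and $|\det DH-1|\le C\Lip\theta$, (2.3) follows.

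Put $Jg=g(u+\bar\g)-g(u)-Dg(u)\bar\g$. Applying (2.3) with $\theta=s\bar\g$ and $\psi=\p\bar\g$, and integrating over $s\in[0,1]$, we get
\[
\Big|\int\p\,Jg\,du\Big|\le C_\p\,\rho^2\Lip g.
\]
By (2.2), $Jf=\nu\g$ on $B_{2r}$. With a partition of unity, this proves the convergence claimed for (2.1c). It also lets us define $L_tg$, for Lipschitz $g$, as the distribution
\begin{align*}
\langle L_tg,\p\rangle={}&\int\p\,Dg\,\bar b\,du-\frac12\sum_\a\int Dg\,[\bar\s_\a\dv(\p\bar\s_\a)+\p\,D\bar\s_\a\bar\s_\a]\,du\\
&+\int_E\Big(\int\p\,Jg\,du\Big)n(de).
\end{align*}
Let $f_\ep=\eta_\ep*f$ be the standard mollification. By dominated convergence, $L_tf_\ep\to L_tf$ as distributions. Under (2.1b) we have $Df\,\bar\s_\a=\s_\a''$ on $B_{2r}$. An integration by parts then shows that (2.1c) is locally equivalent to
\[
L_tf=b''.\tag{2.4}
\]

(a) Assume the SVP. Lemma 2.2, used at the points of differentiability of $f$, gives (2.1b). Since $u_0$ is arbitrary, it remains to prove (2.4) on $B_r$. For $\p\in C_c^\infty(B_r)$ set
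\[
I_h(g)=\frac1h\int\p(u)\,\EE[g(Y^{t,u}_{t+h})-g(u)]\,du.
\]
Let $u\in B_r$, and let $\tau$ be the exit time of $Y^{t,u}$ from $B_{2r}$. Viability and pathwise uniqueness give $X^{t,F(u)}=F(Y^{t,u})$ on $[t,\tau]$. Moreover,
\[
\EE|Y_{t+h}-Y_{(t+h)\wedge\tau}|\le Ch^{1/2}P(\tau<t+h)\le Ch^{3/2}.
\]
Taking expectations in the equation for $X''$, we find $I_h(f)\to\int\p\,b''du$ as $h\to0$. It\^o's formula gives $I_h(f_\ep)\to\langle L_tf_\ep,\p\rangle$. So it suffices to show that $I_h(g)\to0$ uniformly in $h$, for $g=f-f_\ep$ and $\ep\to0$.

Let $\Phi=\mathrm{id}+\xi$ be the flow of $Y$ from Lemma 1.3. It lies in every $W^{1,p}_{loc}$ and is the identity outside $B_{3r}$. Hence $\int w(\Phi)\det D\Phi=\int w$ for $w\in C_c(R^k)$, by the degree formula for smooth maps and mollification. Write
\[
\p(\Phi)\det D\Phi-\p=\dv(\p\xi)+Q.
\]
Then $|Q|\le C\sum_{j=2}^{k+1}(|\xi|+|D\xi|)^j$, so $\EE\int|Q|\le Ch$. The choice $w=\p g$ gives
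\[
\int\p\,[g(\Phi)-g]=\int\p\,Dg\,\xi-\int[g(\Phi)-g]\dv(\p\xi)-\int g(\Phi)Q.
\]
Put $g^\#(u)=\sup_{z\ne0}|g(u+z)-g(u)|/|z|$. Since $|\EE\xi|\le Ch$, Lemma 1.3 yields
\[
|I_h(g)|\le C\Big(\int_{B_r}g^\#du+\|g\|_\infty\Big).
\]
Here $\|g\|_\infty\le C\ep$ and $g^\#\le2\Lip f$. If $f$ is differentiable at $u$, then $g^\#(u)\to0$. To see this, fix $M$. For $|z|\le M\ep$ the quotient tends to $0$, because $Df_\ep\to Df(u)$ uniformly on $B(u,M\ep)$. For $|z|>M\ep$ it is at most $C/M$. Dominated convergence now proves (2.4).

(b) Assume (2.1b) and (2.1c). We first show that $L_tf_\ep(u)$ is bounded uniformly in $t<T$, $u\in B_r$ and $\ep<r$. This is clear for the first order term.

For the second order term put $v=\bar\s_\a(t,u)$. By (2.1b) and (A2), $Df(y)v=\s_\a''(t,F(u))+O(\ep)$ for a.e.\ $y\in B(u,\ep)$. Since $\int\partial_v\eta_\ep=0$,
\[
D^2f_\ep(u)[v,v]=\int\partial_v\eta_\ep(u-y)\,Df(y)v\,dy=O(1).
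\]

For the jump term fix $t,e$, and put
\[
a=\bar\g(u),\qquad\theta(y)=\bar\g(y)-a,\qquad\psi(y)=\eta_\ep(u-y)\theta(y).
\]
Then
\begin{align*}
(\eta_\ep*Jf-Jf_\ep)(u)={}&\int_0^1\!\!\int[Df(y+a+s\theta)-Df(y+a+\theta)]\psi\,dy\,ds\\
&+\int[Df(y+\bar\g(y))-Df(y)]\psi\,dy.
\end{align*}
We have $|\theta|\le C\rho\ep$ on $B(u,\ep)$, and $\Lip\psi\le C\rho\ep^{-k}$. Two applications of (2.3) to $f(\cdot+a)$ bound the first term by $C\rho^2\ep$. Differentiating (2.2) gives $|Df(y+\bar\g(y))-Df(y)|\le C\rho$ a.e.\ in $B_{2r}$, so the second term has the same bound. Finally, $\int_E(\eta_\ep*Jf)(u)\,n(de)$ is bounded, by (2.1c) with $\p=\eta_\ep(u-\cdot)$. This proves the uniform bound.

Together with (2.4), the bound shows that $Lf_\ep\to b''$ weakly in $L^2([0,T]\times B_r)$. By Mazur's lemma there are convex combinations $g_j$ of $\{f_\ep:\ep<r/j\}$ such that
\[
Lg_j\to b'',\qquad Dg_j\,\bar\s_\a\to\s_\a''
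\]
boundedly outside a null set $Z\subset[0,T]\times B_r$. Also $g_j\to f$ uniformly, and $\Lip g_j\le\Lip f$.

Fix $t$. By Lemma 1.3(ii) and Fubini's theorem, for a.e.\ $u\in B_r$ the process $(s,Y^{t,u}_s)$ a.s.\ spends no time in $Z$. For such $u$ we may pass to the limit in It\^o's formula for $g_j(Y)$, stopped at the exit from $B_r$. The jump integrands are dominated by $C\rho$, and converge to $\g''$ by (2.2). So $F(Y^{t,u})$ solves (1.1) up to that time, and equals $X^{t,F(u)}$ there.

Let such points $u$ tend to $u_0$. Along a subsequence both processes converge uniformly a.s. Hence $X^{t,F(u_0)}\in K$ until $Y^{t,u_0}$ leaves $B_{r/2}$.\qed

The next two lemmas produce the charts.

\medskip
{\bf Lemma 2.4.} {\it Let the SVP hold in a closed set $K$. Suppose that $x_0$ has a neighborhood in $K$ homeomorphic to $R^k$, and is nondegenerate. Then for every $\ep>0$,
\[
d_K(y+\bar x-x)\le\ep|\bar x-x|\quad\mbox{for all $x,\bar x,y\in K$ close enough to $x_0$}.\tag{2.5}
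\]}

{\bf Proof:} (a) Assume (N1), and let $\ep<1$. Truncation changes $G_h$ by $O(h)$, so we may suppose $\rho\le1/2$.

By Brouwer's theorem, a continuous map of the closed unit ball into $R^k$ which moves points by at most $1/2$ covers the ball of radius $1/2$. Carrying this to $K$, we find $r_0>0$ and a compact set $K_0$ with $K\cap B(x_0,r_0)\subset K_0\subset K$ such that, for continuous $\Phi:K\to K$,
\[
\sup_{K_0}|\Phi-\mathrm{id}|\le r_0/4\quad\Longrightarrow\quad\Phi(K)\supset K\cap B(x_0,r_0).\tag{2.6}
\]

By (N1) there are $c>0$ and arbitrarily small $h$ such that $\|G_h(x)-G_h(y)\|\le1-2c$ for $x,y\in K$ in a neighborhood of $x_0$ which depends on $h$. Let $\Phi_s=\mathrm{id}+\xi_s$ be the flow from $t$ to $t+s$. By Lemma 1.3(i) we can fix such an $h$ so that the events
\[
\Omega_s(y,r)=\Big\{\sup_{|w|\le3r}|\xi_s(y+w)-\xi_s(y)|\le\ep r,\quad\sup_{K_0}|\xi_s|\le r_0/4\Big\}
\]
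have probability greater than $1-c$, for all $s\le h$, $y\in R^m$ and $r>0$.

Take $x,\bar x,y\in K$ in that neighborhood and within $r_0/16$ of $x_0$, with $x\ne\bar x$. Put
\[
v=\bar x-x,\qquad r=|v|,\qquad A=\{z:d_K(z+v)\le\ep r\}.
\]
On $\Omega_s(x,r)$ we have $\Phi_s(x)\in A$, because $\Phi_s(\bar x)\in K$. Hence $G_h(x)(A)>1-c$, and so $G_h(y)(A)>c$. For some $s\le h$, the event $\{\Phi_s(y)\in A\}$ therefore meets $\Omega_s(y,r)$ with positive probability.

Fix a realization $\Phi$ in this intersection which is injective on $R^m$ and maps $K$ into $K$. There is $\bar z\in K$ with $|\bar z-\Phi(y)-v|\le\ep r$. The map
\[
w\mapsto\bar z-\Phi(y)-[\xi(y+w)-\xi(y)]
\]
sends $\{|w|\le3r\}$ into itself, so it has a fixed point $w$. Then $\Phi(y+w)=\bar z$ and $|w-v|\le2\ep r$. Since $|\bar z-x_0|<r_0$, (2.6) gives $\bar z\in\Phi(K)$. Injectivity forces $y+w\in K$. This is (2.5) with $2\ep$.

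(b) Assume (N2). By Bony's theorem [7], a closed set is invariant under the flow of a Lipschitz field which is orthogonal to all its proximal normals. So, by Lemma 2.2, the compositions $g$ defining $\mathcal R_\ep$ restrict to homeomorphisms of $K$.

A $k$-dimensional subset of $R^k$ has an interior point [13, Theorem IV 3]. Thus, for small $\ep$, the set $\mathcal R_\ep(x_0)$ has an interior point $g(x_0)$ relative to $K$. Applying $g^{-1}$, we see that $\mathcal R_{2\ep}(x_0)$ is a neighborhood of $x_0$ in $K$.

For $x,y$ in this neighborhood there is a composition $g$ of duration at most $4\ep$ with $g(x)=y$. By Gronwall's lemma, $\Lip(g-\mathrm{id})\le e^{4\mu\ep}-1$. Since $g(\bar x)\in K$ and $\ep$ is arbitrarily small, (2.5) follows.\qed

Let $K$ be any closed set, and let $x_0\in K$ be non-isolated. Let $\mathcal S(x_0)$ be the set of limits of $(\bar x-x)/|\bar x-x|$ as distinct points $x,\bar x\in K$ tend to $x_0$. Let $V=V(x_0)$ be its linear span. Take $x_0=0$ and use the coordinates $(a',a'')\in V\times V^\perp$. Secant directions near $0$ are close to $V$. So for some $R_0>0$,
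\[
K\cap\overline B(0,R_0)=\{(u,f(u)):u\in A\},\tag{2.7}
\]
where $A\subset V$ is compact and $f$ is $1$-Lipschitz. We extend $f$ to a $1$-Lipschitz map on $V$ and write $F(u)=(u,f(u))$. If $u$ is interior to $A$ and $|u|<R_0/2$, then $F(u)$ lies in a Lipschitz chart. The next lemma is a variant of the criterion in [6].

\medskip
{\bf Lemma 2.5.} {\it If {\rm(2.5)} holds at $x_0$ for every $\ep$, then $x_0$ lies in a Lipschitz chart. If this is so at all points of $K$ near $x_0$, then $K$ is a $C^1$ submanifold near $x_0$.}

\smallskip
{\bf Proof:} The set $\mathcal S(0)$ is symmetric and spans $V$. So there is $\kappa\in(0,1)$ such that each unit vector $w\in V$ satisfies $\langle w,v\rangle\ge\kappa$ for some $v\in\mathcal S(0)$. Take $R_0$ so small that (2.5) holds in $B(0,R_0)$ with $\ep=\kappa/2$.

Suppose $a\in V\setminus A$ and $|a|<R_0/4$. Let $u\in A$ be nearest to $a$, so that $|F(u)|<R_0$. Put $w=(a-u)/|a-u|$ and choose $v$ as above. Take secants $\bar x_j-x_j$ of lengths $r_j$ whose endpoints tend to $0$ and whose directions tend to $v$. By (2.5) there are $y_j\in K$ within $\kappa r_j/2$ of $F(u)+\bar x_j-x_j$. For large $j$,
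\[
y_j'\in A,\qquad\langle w,y_j'-u\rangle\ge\kappa r_j/3,\qquad|y_j'-u|\le2r_j.
\]
Then $y_j'$ is eventually closer to $a$ than $u$ is, a contradiction. So $0$ is interior to $A$.

For the second assertion, apply the first at a nearby point $x_1=F(u_1)$. Near $x_1$, the set $K$ is a graph over a ball of $V(x_1)$, with zero derivative at $x_1$. So every unit vector of $V(x_1)$ is a limit of secant directions, and satisfies $|v''|\le|v'|$. Also $\dim V(x_1)=\dim V$, by invariance of domain. Thus $V(x_1)$ is the graph of a linear map $M:V\to V^\perp$, and
\[
f(u)-f(\bar u)-M(u-\bar u)=o(|u-\bar u|)\qquad\mbox{as }u,\bar u\to u_1.
\]
So $f$ is strictly differentiable at every point near $0$, and hence is $C^1$ there.\qed

We can now state the main result.

\medskip
{\bf Theorem 2.6.} {\it Assume {\rm(A1)} and {\rm(A2)}. Let $K$ be a closed topological submanifold of $R^m$, each point of which lies in a Lipschitz chart or is nondegenerate. The following are equivalent:

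{\rm(i)} equation {\rm(1.1)} has the SVP in $K$;

{\rm(ii)} $K$ is a Lipschitz submanifold, and {\rm(2.1)} holds in a family of charts covering $K$.

\noindent In that case {\rm(2.1)} holds in every Lipschitz chart, and every relatively open set of nondegenerate points is a $C^1$ submanifold. In particular, if all points are nondegenerate, the SVP holds if and only if $K$ is of class $C^1$ and {\rm(2.1)} holds.}

\smallskip
{\bf Proof:} (a) Assume (i). By Lemmas 2.4 and 2.5, nondegenerate points lie in Lipschitz charts, and open sets of such points are $C^1$. Lemmas 1.2 and 2.3 give (2.1) in every chart.

(b) Assume (ii). By Lemma 2.3, solutions starting in $K$ stay there for a positive time. Lemma 1.2 gives (i).\qed

{\bf Remark 2.7.} Assume (2.1a), and suppose that $\int\rho\,dn<\infty$ (as is the case when $n(E)<\infty$) or that $K$ is $C^2$. Then $|\nu\g|$ is locally bounded by the integrable function $C\rho$ or $C\rho^2$, respectively. So (2.1c) becomes
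\[
2\nu b-\sum_\a\nu\,\nabla_{\s_\a}\s_\a-2\int_E\nu\g\,n(de)=0
\]
almost everywhere for the surface measure of $K$. If $K$ is $C^2$ and $\s$ is $C^1$ in $x$, all terms are continuous, and the identities hold everywhere. Thus Theorem 2.6 contains Theorem 2.2 of [21].

\section*{\large\bf 3. A special case: strong Feller processes}

We call (1.1) \emph{strong Feller on $K$} if $x\mapsto\EE g(X^{t,x}_s)$ is continuous on $K$, for all bounded Borel $g$ and all $0\le t<s\le T$.

\medskip
{\bf Corollary 3.1.} {\it Assume {\rm(A1)} and {\rm(A2)}. Let {\rm(1.1)} be strong Feller on a closed topological submanifold $K$. Then the SVP holds in $K$ if and only if $K$ is of class $C^1$ and {\rm(2.1)} holds.}

\smallskip
{\bf Proof:} Sufficiency is contained in Theorem 2.6. Under the SVP, $P_h$ is a product of two strong Feller Markov kernels on the locally compact space $K$. Such a product is continuous in total variation [20, Chapter 1, \S5]. By dominated convergence, (N1) holds at every point, and Theorem 2.6 applies.\qed

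No better regularity can be deduced.

\medskip
{\bf Theorem 3.2.} {\it A closed topological submanifold $K\subset R^m$ is of class $C^1$ if and only if some equation {\rm(1.1)} satisfying {\rm(A1)} and {\rm(A2)} has the SVP in $K$ and is strong Feller on $K$.}

\smallskip
{\bf Proof:} One implication is Corollary 3.1. Let $K$ be $C^1$. Choose countably many $C^1$ graph charts $F_i:U_i\to K$ and functions $\chi_i\in C_c^\infty(U_i)$ such that the sets $K_i=F_i(\mathrm{int}\{\chi_i=1\})$ cover $K$. For small $a\in R^k$ put
\[
\g_i(F_i(u),a)=F_i(u+\chi_i(u)a)-F_i(u),
\]
and $\g_i=0$ on the rest of $K$. Since $DF_i$ is uniformly continuous on compact sets, the supremum and the Lipschitz constant of $\g_i(\cdot,a)$ on $K$ tend to $0$ with $a$. For $j\ge1$ choose a ball $E_{ij}$ about $0$ on which both are at most $2^{-i-j}$. Extend each component to $R^m$ with the same bounds, by McShane's formula and truncation. The extension is Borel in $a$.

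Let $E$ be the disjoint union of the $E_{ij}$. On $E_{ij}$ let $n$ be the uniform probability and let $\g=\g_i$. Put $\s=0$ and $b=\int\g\,dn$. Then (A1), (A2) and (2.1) hold, and hence so does the SVP.

The equation is autonomous, so take $t=0$. Fix $x_0\in K_i$, $h\in(0,T]$ and a Borel function $g$ with $|g|\le1$. Let $\tau$ be the time of the first atom with mark in $E_{i1}\cup\dots\cup E_{iM}$. It is exponential with rate $M$. Its mark $a$ has a density and is independent of $(\tau,X_{\tau-})$. This jump takes $F_i(u)\in K_i$ to $F_i(u+a)$, whose law is continuous in $u$ in total variation. Also $X^{0,x}\to X^{0,x_0}$ uniformly in probability as $x\to x_0$. The strong Markov property therefore gives
\[
\limsup_{K\ni x\to x_0}|\EE g(X^{0,x}_h)-\EE g(X^{0,x_0}_h)|\le2e^{-Mh}+2P(\tau\le h,\ X^{0,x_0}_{\tau-}\notin K_i).
\]
By right continuity of the paths, this tends to $0$ as $M\to\infty$.\qed

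With a rate in the strong Feller property, we can also drop the assumption that $K$ is a manifold.

\medskip
{\bf Theorem 3.3.} {\it Assume {\rm(A1)} and {\rm(A2)}, and let the SVP hold in an arbitrary closed set $K$. Suppose there are $t<T$ and $\beta\ge1$ such that, for every ball $B$,
\[
\omega(h):=\sup\{\|P_h(x)-P_h(y)\|:x,y\in K\cap B,\ |x-y|\le h^\beta\}\to0\tag{3.1}
\]
as $h\downarrow0$. Then the points near which $K$ is a $C^1$ submanifold form a dense open subset of $K$, and {\rm(2.1)} holds in its charts. The dimension may vary between components, and isolated points count as manifolds of dimension $0$.}

\smallskip
{\bf Proof:} Truncation preserves (3.1), so let $\rho\le1/2$. By the Markov property, $\|P_s(x)-P_s(y)\|$ is nonincreasing in $s$. Hence each $P_s$ is continuous on $K$ in total variation, and (N1) holds everywhere. By Lemmas 2.3--2.5, it suffices to find Lipschitz charts arbitrarily close to a given non-isolated point, which we take to be $0$.

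We use the notation of (2.7). Put $k=\dim V$, and choose a basis $v_1,\dots,v_k\in\mathcal S(0)$ of $V$. We must find interior points of $A$ near $0$. As in the theory of Hilbert's fifth problem, we shall iterate small displacements to reach a fixed scale.

(a) \emph{Adding displacements.} Put $c=1/(4\beta)$ and fix an integer $M$. Let $x$, $y_i$ and $y_i+a_i$, for $i=1,\dots,l$ with $l\le k$, be points of $K\cap B(0,R_0)$ lying in a set of diameter at most $\lambda$. Let $\Phi$ be the flow over time $h=\lambda^{1/\beta}$. We construct coupled copies $\Phi_z$ of $\Phi$, indexed by $z\in\mathbb Z^l$ with $|z|_\infty\le M$, such that
\[
|\Phi_0(x)-x|\le\lambda^c,\qquad\Big|\Phi_z(x)-\Phi_0(x)-\sum_iz_ia_i\Big|\le\lambda^c\max_i|a_i|\tag{3.2}
\]
for all $z$, with probability tending to $1$ as $\lambda\to0$, uniformly in the points.

Proceed along a spanning tree of the index set, rooted at $0$. Let $\mathbf e_i$ be the coordinate vectors. To pass from $z$ to $z+\mathbf e_i$, choose a copy $\Psi$ of $\Phi$ and then the copy $\Phi_{z+\mathbf e_i}$ so that
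\[
\Psi(y_i)=\Phi_z(x),\qquad\Phi_{z+\mathbf e_i}(x)=\Psi(y_i+a_i),
\]
each with probability at least $1-\omega(h)$. For this, couple the values maximally and then draw the map from its conditional law given the value. To pass to $z-\mathbf e_i$, exchange $y_i$ and $y_i+a_i$. By Lemma 1.3, the $L^2$ norms of $\Phi_0(x)-x$ and $\Psi(y_i+a_i)-\Psi(y_i)-a_i$ are at most $C\lambda^{2c}$ and $C\lambda^{2c}|a_i|$. Chebyshev's inequality gives (3.2).

(b) \emph{Frames at every small scale.} Apply (3.2) with $l=1$, $x=y_1$ and $z=2$. This replaces a short secant $a$ of $K$ by a secant $2a+O(|a|^{1+c})$, and moves its base point by at most $|a|^c$.

Given a small $\ell$, start from a secant which is shorter than $\ell$, lies within $\ell$ of $0$, and has direction within $\ell$ of $v_i$. Repeat the operation until the length lies in $[\ell,3\ell]$. The lengths grow geometrically, so the base point and the direction change by $O(\ell^c)$ in total. Do this for each $i$. Then apply (3.2) once to the $k$ resulting secants, with $x=y_1$ and $\lambda=C\ell^c$. We obtain points $x,x+a_1,\dots,x+a_k\in K$ such that
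\[
\ell/2\le|a_i|\le4\ell,\qquad\mbox{and}\qquad x\to0,\quad a_i/|a_i|\to v_i\quad\mbox{as }\ell\to0.\tag{3.3}
\]

(c) \emph{Filling a ball.} Call $(x,a_1,\dots,a_k)$ an \emph{$\ell$-frame} if $x,x+a_i\in K$ and
\[
|x|\le R_0/2,\qquad\ell/4\le|a_i|\le8\ell,\qquad\big|a_i/|a_i|-v_i\big|\le\ep_0.
\]
Here $\ep_0$ is fixed so small that the projections $a_i'/\ell$ are uniformly linearly independent. Every $u\in V$ is then within $4k\ell$ of a point $\sum z_ia_i'$, with $z\in\mathbb Z^k$ and $|z|_\infty\le C_0(1+|u|/\ell)$, where $C_0\ge1$ is a fixed integer. Using closed balls in $V$, put
\[
\mathcal E(x,\ell)=\int_{B(x',6k\ell)}d_A(u)\,du.
\]

Fix an integer $\Lambda\ge2$. We claim that, for $\ell$ small depending on $\Lambda$, every $\ell$-frame yields points $\tilde x,\tilde x+\tilde a_i\in K$ with
\[
|\tilde x-x|\le C\ell^c,\quad|\tilde a_i-\Lambda a_i|\le C\ell^{1+c},\quad
\mathcal E(\tilde x,\Lambda\ell)\le C_1\Lambda^k\mathcal E(x,\ell),\tag{3.4}
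\]
where $C_1$ does not depend on $\Lambda$.

Apply (a) with $y_i=x$, $\lambda=16\ell$ and $M=C_0(1+6k\Lambda)$. Put
\[
\tilde x=\Phi_0(x),\qquad\tilde a_i=\Phi_{\Lambda\mathbf e_i}(x)-\tilde x,\qquad H_z=(\Phi_z\circ F)':V\to V.
\]
For small $\ell$, the following hold together with probability at least $3/4$: the bounds (3.2) hold, and for all $z$ and all $|y-x|\le24k\ell$,
\[
|\Phi_z(y)-\Phi_z(x)-(y-x)|\le\ell,\qquad|\Phi_z(y)|<R_0.
\]
On this event the first two bounds of (3.4) hold. By Brouwer's theorem, $H_z(B(x',6k\ell))$ contains $B(\Phi_z(x)',5k\ell)$. By (3.2), these last balls cover $B(\tilde x',6k\Lambda\ell)$.

For $u\in B(x',6k\ell)$, let $\hat u$ be a Borel choice of a nearest point of $A$. Since $x'\in A$, we have $|F(\hat u)-x|\le24k\ell$. Hence $\Phi_z(F(\hat u))\in K\cap B(0,R_0)$, and so $H_z(\hat u)\in A$.

Lemma 1.3(i) gives $\EE|H_z(u)-H_z(\bar u)|^p\le C_p|u-\bar u|^p$. As in that lemma, it follows that $H_z\in W^{1,p}_{loc}$ and $\EE|DH_z|^p\le C_p$ a.e., for all $p$. The area formula holds for continuous $W^{1,p}$ maps when $p>k$. On the event above it gives
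\[
\mathcal E(\tilde x,\Lambda\ell)\le\sum_z\int_{B(x',6k\ell)}|H_z(u)-H_z(\hat u)|\,|\det DH_z(u)|\,du.
\]
By the Cauchy--Schwarz inequality, the right side has expectation at most $C(2M+1)^k\mathcal E(x,\ell)$. By Markov's inequality some realization satisfies all of (3.4). This proves the claim.

Now fix $\Lambda\ge2C_1$ and a small $\ell_*>0$. For large $j$, start from (3.3) at scale $\Lambda^{-j}\ell_*$ and apply (3.4) $j$ times. The total change in $x$ and in the normalized vectors $a_i/\ell$ is $O(\ell_*^c)$, so we have a frame at every stage. The ratio $\mathcal E(x,\ell)/\ell^{k+1}$ is bounded at the start, because $x'\in A$, and is at least halved at each stage. We end with $x_j\in K$ such that
\[
|x_j|\le C\ell_*^c+o(1),\qquad\mathcal E(x_j,\ell_*)\le C2^{-j}\ell_*^{k+1}.
\]
A limit point $x_*$ satisfies $|x_*|\le C\ell_*^c$ and $\mathcal E(x_*,\ell_*)=0$. So $x_*'$ is interior to $A$. Since $\ell_*$ is arbitrarily small, the proof is complete.\qed

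Thus neither a Cantor set nor the Sierpi\'nski gasket is viable for an equation satisfying (A1), (A2) and (3.1). The exceptional set in Theorem 3.3 can be nonempty. For instance, on $K=[0,\infty)$ the $1/2$-stable subordinator with its jumps larger than $1$ removed satisfies (3.1) with $\beta=3$, by scaling. We do not know whether Theorem 3.3 holds under the strong Feller property alone.

The first example below shows that irreducibility cannot replace nondegeneracy in Theorem 2.6, even for smooth coefficients.

\medskip
{\bf Example 3.4.} Let $\lambda_j=2^{j!}$, and let $K\subset R^2$ be the graph of
\[
f(u)=\sum_{j\ge1}2^{-j}\cos(2\pi\lambda_ju).
\]
If a lacunary series is differentiable at one point, its coefficients are $o(1/\lambda_j)$ [15, Chapter V, \S1]. So $f$ is nowhere differentiable, no arc of $K$ is rectifiable, and $K$ has no Lipschitz chart.

Let $n$ be the counting measure on $E=\{\pm1/\lambda_j:j\ge1\}$, and put
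\[
\g(x,e)=(e,\ f(x_1+e)-f(x_1)),\qquad b=\int_E\g\,dn,\qquad\s=0.
\]
For $e=\pm1/\lambda_j$ the terms of index at least $j$ cancel. So the derivatives of $\g(\cdot,e)$ of order $r\ge0$ are bounded by $C_r\lambda_{j-1}^{r+1}/\lambda_j$, which is summable in $j$. Hence the coefficients are $C^\infty$ and satisfy (A1) and (A2).

If only finitely many marks are kept, in $n$ and in $b$, the solution moves by finitely many jumps from $K$ to $K$. These solutions converge to that of the full equation, by Gronwall's lemma. So the SVP holds. The first coordinate is a L\'evy process with full support at positive times. Thus the process reaches every open arc of $K$ with positive probability.

\medskip
The second example shows that the Lipschitz condition cannot be replaced by a H\"older condition of any order less than $1$, viability being then understood for weak solutions.

\medskip
{\bf Example 3.5.} Let $q\ge5$ be odd, $F(\zeta)=(\zeta^2,\zeta^q)$, and $K=F(\mathbb C)\subset\mathbb C^2=R^4$. This is a closed topological surface. Let $\s(F(\zeta))$ be the orthogonal projection onto the complex line spanned by $(2,q\zeta^{q-2})$. It has rank $2$ everywhere on $K$.

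On bounded parts of $K$, the function $\zeta^{q-2}$ is H\"older of order $1-2/q$. To see this, let $|\zeta_1|\le|\zeta|$. If $|\zeta-\zeta_1|\le|\zeta|/2$, then $|\zeta^{q-2}-\zeta_1^{q-2}|\le C|\zeta^2-\zeta_1^2|$. Otherwise $|F(\zeta)-F(\zeta_1)|\ge|\zeta|^q/C$, because $1$ is the only common root of $z^2-1$ and $z^q-1$. So $\s$ has a bounded extension to $R^4$ which is locally H\"older of order $1-2/q$.

If $Z$ is a planar Brownian motion, $F(Z)$ is a local martingale with covariation $|F'(Z)|^2\s(F(Z))dt$. A time change gives a $K$-valued weak solution of $dX=\s(X)dW$ from every point of $K$.

However, $K$ has no Lipschitz chart at $0$. In such a chart, any two points could be joined in $K$ by a path of length comparable to their distance. The points $F(\pm\zeta)$ are at distance $2|\zeta|^q$. But a path from $\zeta$ to $-\zeta$ crosses the real line spanned by $i\zeta$, so its image has length at least $|\zeta|^2$.

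\begin{thebibliography}{99}\small
\bibitem{1} E. Abi Jaber, Stochastic invariance of closed sets for jump-diffusions with non-Lipschitz coefficients, Electron. Commun. Probab. 22 (2017), no. 53.
\bibitem{2} E. Abi Jaber, B. Bouchard, C. Illand, Stochastic invariance of closed sets with non-Lipschitz coefficients, Stochastic Process. Appl. 129 (2019), 1726--1748.
\bibitem{3} E. Abi Jaber, S. Tappe, Stochastic invariance in infinite dimension beyond Lipschitz coefficients, arXiv:2602.18902.
\bibitem{4} J.-P. Aubin, G. Da Prato, Stochastic viability and invariance, Ann. Scuola Norm. Sup. Pisa 17 (1990), 595--613.
\bibitem{5} R. Bhaskaran, S. Tappe, Invariant manifolds for stochastic partial differential equations in continuously embedded Hilbert spaces, arXiv:2111.11735.
\bibitem{6} F. Bigolin, G. H. Greco, Geometric characterizations of $C^1$ manifold in Euclidean spaces by tangent cones, arXiv:1202.2760.
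\bibitem{7} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, Ann. Inst. Fourier 19 (1969), 277--304.
\bibitem{8} N. Bouleau, F. Hirsch, Dirichlet Forms and Analysis on Wiener Space, de Gruyter, 1991.
\bibitem{9} R. Buckdahn, S. Peng, M. Quincampoix, C. Rainer, Existence of stochastic control under state constraints, C. R. Acad. Sci. Paris 327 (1998), 17--22.
\bibitem{10} G. Da Prato, H. Frankowska, Invariance of stochastic control systems with deterministic arguments, J. Differential Equations 200 (2004), 18--52.
\bibitem{11} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511--547.
\bibitem{12} D. Filipovi\'c, S. Tappe, J. Teichmann, Invariant manifolds with boundary for jump-diffusions, Electron. J. Probab. 19 (2014), no. 51.
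\bibitem{13} W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.
\bibitem{14} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, Funkcial. Ekvac. 38 (1995), 101--120.
\bibitem{15} Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge University Press, 2004.
\bibitem{16} H. Kunita, Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in Real and Stochastic Analysis, Birkh\"auser, 2004, 305--373.
\bibitem{17} T. Nakayama, Viability theorem for SPDE's including HJM framework, J. Math. Sci. Univ. Tokyo 11 (2004), 313--324.
\bibitem{18} S. Peng, X. Zhu, The viability property of controlled jump diffusion processes, Acta Math. Sin. (Engl. Ser.) 24 (2008), 1351--1368.
\bibitem{19} D. Repov\v s, A. B. Skopenkov, E. V. \v S\v cepin, $C^1$-homogeneous compacta in $R^n$ are $C^1$-submanifolds of $R^n$, Proc. Amer. Math. Soc. 124 (1996), 1219--1226.
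\bibitem{20} D. Revuz, Markov Chains, 2nd ed., North-Holland, 1984.
\bibitem{21} X. Zhu, The viability property of jump diffusion processes on Riemannian manifolds, arXiv:1005.3170.
\end{thebibliography}

\end{document}
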